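# The Self-Play Capacity of a Theorem Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In Chen and Li's model of self-play theorem proving, a conjecturer walks on a graph of theorems and a prover is retrained on its proposals. They prove that the prover's knowledge grows exponentially if the walk satisfies an isoperimetric inequality. We ask what the graph itself permits: what is the largest growth rate that a conjecturer, fixed in advance, can guarantee under small training error? We answer this for every graph of bounded degree. First, the rate guaranteed by a given conjecturer is exactly the exponential of a Rényi entropy rate. Second, the supremum over all conjecturers is $b$, the supremum of the branching numbers of subtrees of the graph. Third, over reversible conjecturers with bounded stationary measure, the optimal isoperimetric constant is $(b+1)/(b-1)$ and the optimal growth rate is $b^{(b-1)/(b+1)}$. In particular, if any conjecturer guarantees exponential growth, then some conjecturer satisfies Chen and Li's hypotheses.

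## 1 Introduction

A self-play system trains a prover on theorems that the system proposes to itself [DM25]. Chen and Li [CL26] model the proposals as a random walk on a *theorem graph*, whose edges join theorems on which every prover performs similarly. Suppose the walk is reversible, has bounded stationary measure, and has isoperimetric constant $\kappa$. Their main theorem says that after $t$ iterations with training error $\epsilon$, the prover knows at least a constant times
$$\Big(\frac{1-\epsilon}{1-1/(2\kappa^2)}\Big)^{2t}$$
theorems.

This hypothesis concerns both the graph and the conjecturer. The graph is dictated by the prover class, but the conjecturer is a design choice. When the hypothesis fails, we would like to know which of the two is responsible. We therefore ask:

> *Which theorem graphs admit a conjecturer that guarantees exponential growth, and what is the best rate?*

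We call the best rate the *capacity* of the graph. Neither expansion nor volume growth decides whether it exceeds one. Some graphs have balls of exponential size and defeat every conjecturer. Others have zero expansion and admit a conjecturer that nearly matches the growth of their balls.

### 1.1 Technical Overview

**Guaranteed Growth.** A conjecturer may use the iteration number and the whole lineage of a sample. As in [CL26], it does not observe the current prover. Let $\Gamma(C)$ be the growth factor per iteration that a conjecturer $C$ guarantees against all accurate provers, in the limit of small training error.

**Theorem 1.1** (Theorem 4.3, Informal). *$\log\Gamma(C)$ is the Rényi entropy rate of the conjecturer's walk, as the order decreases to $1$.*

The upper bound comes from a collapse argument. If the walk visits a small set with probability $\sigma$, then $O(\log(1/\sigma))$ iterations of small errors can concentrate the training distribution near that set or on a few other theorems.

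**Capacity.** The branching number of a tree is an average number of children per vertex that takes bottlenecks into account. Let $b$ be the supremum of the branching numbers of subtrees of the theorem graph.

**Theorem 1.2** (Theorem 4.4, Informal). *The capacity is $b$, and memoryless conjecturers approach it.*

To extract a tree from an arbitrary successful conjecturer, we turn it into a Markov chain, reverse time, and run Wilson's algorithm. The resulting branches meet far from the root no more often than two independent walks meet late.

**Reversible Conjecturers.**

**Theorem 1.3** (Theorem 5.2, Informal). *After optimizing over bounded edge weights, the isoperimetric constant, all $\ell^q$ operator norms, and the guaranteed growth rate are given by the formulas for simple random walk on a $(b+1)$-regular tree.*

Our contributions are:

1. An exact formula for the growth rate guaranteed by each conjecturer (Theorem 4.3).
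2. The capacity of every bounded-degree theorem graph, with a converse that holds even for vanishing training error (Theorem 4.4).
3. The sharp small-error growth rate under the hypotheses of [CL26] (Theorem 5.1).
4. The optimal constants within those hypotheses on every such graph, and a criterion for when they can be met (Theorem 5.2 and Corollary 5.3).

## 2 Related Work

**Theory of Self-Play.** The model and the first growth bound are from [CL26]. The closest later work is by Jiang [Jia26], whose worst-case formulation of the training assumptions we use. For a given reversible walk, Jiang compares the error needed to stall self-play with the spectral gap. On subdivided regular trees, Jiang also shows that non-backtracking proposals tolerate more error than anonymous, local, memoryless rules. We determine growth rates, on arbitrary bounded-degree graphs, and optimize over the conjecturer. Our memoryless conjecturers are not anonymous local rules, so the results are consistent.

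**Entropy, Growth, and Spectral Radius.** Consider a symmetric nearest-neighbor walk on a group of growth rate $e^v$. Gouëzel, Mathéus, and Maucourant [GMM15] prove that its entropy is at most $v\tanh(v/2)$ and its spectral radius is at least $1/\cosh(v/2)$. They also show that equality is rigid. Theorem 5.2 gives these values with $v=\log b$. It assumes no symmetry, and shows that reweighting approaches equality on every graph. Rényi entropy rates of walks on groups were studied in [GPT24]. Virág [Vir02] compares hitting times on weighted graphs with those of a biased walk on the integers. Our amplifiers and Lemma C.2 are counterparts of his loss flows and convexity argument.

**Trees in Graphs.** The branching number is due to Lyons [Lyo90], who also found subtrees of Cayley graphs whose branching number equals the growth rate [Lyo95]. Benjamini and Schramm [BS97] showed that a graph with positive Cheeger constant contains a tree with positive Cheeger constant. Our graphs need not contain any such subgraph. Building flows from random paths that rarely intersect is a standard method; see [BPP98].

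**Optimal Edge Weights.** The fastest mixing Markov chain problem optimizes weights on a finite graph with a prescribed stationary distribution [BDX04]. Its value is related to vertex expansion by Cheeger-type inequalities [OZ22, KLT22]. In [CL26] the stationary measure is only bounded above, and we show that this variant has an exact solution.

## 3 Preliminaries

**Notation.** Throughout, $G=(V,E)$ is infinite and connected, with degrees at most $d-1$. The set of vertices within distance $j$ of $S$ is $B(S,j)$, so $|B(S,j)|\le d^j|S|$. We fix a success threshold $p\in(0,1)$ and a finitely supported cold-start distribution $D_0$.

For $q\in(1,\infty]$, define $q'$ by $1/q+1/q'=1$. The norm $\|\cdot\|_q$ uses counting measure. For $1<q<\infty$, the Rényi entropy is $H_q(\mu)=-q'\log\|\mu\|_q$; it is nonincreasing in $q$. The letter $A$ denotes a finite constant, independent of time indices and vertices, that may change between occurrences.

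**Weighted Walks.** For edge weights $w:E\to[0,\infty)$, put $\pi(x)=\sum_y w(x,y)$ and $P_w(x,y)=w(x,y)/\pi(x)$. Let $\mathcal W$ be the set of weights for which $P_w$ is irreducible on $V$ and $\sup\pi<\infty$. The isoperimetric constant is
$$\kappa(w)=\sup_{0<|S|<\infty}\frac{\pi(S)}{w(\partial S)}\in(1,\infty],$$
where $\partial S$ is the edge boundary. Theorem 4.2 of [CL26] applies to $w\in\mathcal W$ with $\kappa(w)<\infty$. We write $\rho_q(w)$ for the operator norm of $P_w$ on $\ell^q(\pi)$. In particular, $\rho_2(w)$ is the spectral radius.

**Branching Number.** Let $T$ be an infinite tree with root $o$, and let $|x|$ denote depth in $T$. A *unit flow* is a function $\theta:T\to[0,1]$ with $\theta(o)=1$ whose value at each vertex is the sum of its values at the children.

**Definition 3.1.** The branching number $\operatorname{br}(T)$ is the supremum of those $\lambda\ge1$ for which some unit flow satisfies $\sup_x\lambda^{|x|}\theta(x)<\infty$. We set
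$$b=b(G)=\sup\{\operatorname{br}(T):T\text{ is an infinite rooted subtree of }G\}.$$

Subtrees need not be induced, and depth in $T$ may exceed distance in $G$. We have $1\le b\le d$.

## 4 Guaranteed Growth and Capacity

### 4.1 The Self-Play Process

**Definition 4.1** (Conjecturer). A conjecturer $C$ is the law of a random sequence $(X_t)_{t\ge0}$ in $V$ with $X_0\sim D_0$ and $\operatorname{dist}(X_t,X_{t+1})\le1$. We write $\mu_t$ for the law of $X_t$. The conjecturer is *memoryless* if it is a time-homogeneous Markov chain.

This includes the baseline and diversity-maximizing conjecturers of [CL26] and the non-backtracking conjecturer of [Jia26].

We identify a prover with its success-rate function $f:V\to[0,1]$. At iteration $t$, Algorithm 1 of [CL26] trains a prover $f_t$, advances each sample by one step, and discards proposals with success rate below $p/2$. Its training distribution $D_t$ is therefore the law of $X_t$ conditioned on the survival event
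$$\mathcal S_t=\{f_i(X_{i+1})\ge p/2\text{ for all }i<t\}.$$
The *knowledge set* is $K_t=\{x:f_t(x)\ge p\}$.

**Definition 4.2** (Guaranteed Growth). For $\epsilon\in(0,1)$, an *$\epsilon$-run* is a sequence of provers such that, for every $t$:

1. $|f_t(x)-f_t(y)|\le p/2$ for every edge $xy$;
2. $D_t(K_t)\ge1-\epsilon$.

Let $k_t(C,\epsilon)$ be the least value of $|K_t|$ over all $\epsilon$-runs, and put
$$\Gamma(C)=\sup_{0<\epsilon<1}\ \liminf_{t\to\infty}k_t(C,\epsilon)^{1/t}.$$

The two conditions are Assumption 3 of [CL26] and the conclusion of their Assumption 2. They imply $\mathbb P[\mathcal S_{t+1}\mid\mathcal S_t]\ge1-\epsilon$, so every $D_t$ is defined. If each training call fails with probability at most $\delta$, their algorithm follows an $\epsilon$-run through iteration $t$ with probability at least $1-(t+1)\delta$.

Conversely, every $(\epsilon/2)$-run can occur under those assumptions. Take the class consisting of its provers and the perfect prover $f\equiv1$. At iteration $t$, test $f_t$ on $\Theta(\epsilon^{-2}\log(2/\delta))$ samples. Return $f_t$ if at most a $3\epsilon/4$ fraction lie outside $K_t$, and return the perfect prover otherwise. By Hoeffding's inequality, this trainer satisfies Assumption 2 on every distribution and reproduces the run through iteration $t$ with probability at least $1-(t+1)\delta$.

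### 4.2 The Growth Rate of a Given Conjecturer

**Theorem 4.3** (Exact Growth Rate). *For every conjecturer $C$,*
$$\log\Gamma(C)=h(C):=\lim_{q\downarrow1}\ \liminf_{t\to\infty}\frac{H_q(\mu_t)}{t}.$$

The proof is in Appendix A. When $\pi$ is constant, the analysis and the diversity measure of [CL26] use order $q=2$. Theorem 4.3 shows that orders just above $1$ are the ones that matter at small training error.

### 4.3 The Capacity Theorem

**Theorem 4.4** (Capacity). *We have $\sup_C\Gamma(C)=b$. More precisely:*

*(a) For every $1<\lambda<b$, there are a memoryless conjecturer $C$ and a constant $c>0$ such that, for all $t$ and $\epsilon$,*
$$k_t(C,\epsilon)\ge c\,(1-\epsilon)^{t+1}\lambda^t.$$

*(b) Every conjecturer satisfies*
$$\liminf_{t\to\infty}k_t(C,t^{-1/3})^{1/t}\le b.$$

By (a), exponential growth is achievable at every training error $\epsilon<1-1/b$. By (b), neither a time-dependent schedule nor unlimited memory of lineages raises the capacity. This remains true if the error is reduced polynomially with the number of iterations. The proof is in Appendix B.

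## 5 Optimal Reversible Conjecturers

For $1<q<\infty$ and $\lambda\ge1$, define
$$N_q(\lambda)=\frac{\lambda^{1/q}+\lambda^{1/q'}}{\lambda+1}
=\frac{\cosh\big((\frac1q-\frac12)\log\lambda\big)}{\cosh(\frac12\log\lambda)}.$$
This function is continuous and strictly decreasing in $\lambda$, with $N_q(1)=1$. Differentiating with respect to $1/q'$ at zero gives
$$\lim_{q\downarrow1}\big(-q'\log N_q(\lambda)\big)=\frac{\lambda-1}{\lambda+1}\log\lambda.\tag{5.1}$$

### 5.1 A Sharp Expansion Guarantee

**Theorem 5.1.** *Let $w\in\mathcal W$ have $\kappa=\kappa(w)<\infty$, and put $\lambda=(\kappa+1)/(\kappa-1)$. For every $1<q<\infty$, there is $c>0$ such that, for all $t$ and $\epsilon$,*
$$k_t(P_w,\epsilon)\ge c\left(\frac{(1-\epsilon)^{t+1}}{N_q(\lambda)^t}\right)^{q'}.$$
*Consequently,*
$$\Gamma(P_w)\ge\Big(\frac{\kappa+1}{\kappa-1}\Big)^{1/\kappa},$$
*with equality for simple random walk on every regular tree of degree at least $3$.*

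For large $\kappa$, this asymptotically doubles the exponent obtained in [CL26] from the same hypotheses. As $\kappa\downarrow1$, our rate tends to infinity, whereas theirs stays below $4$.

### 5.2 Optimizing the Edge Weights

**Theorem 5.2** (Optimal Reweighting). *For every $1<q<\infty$,*
$$\inf_{w\in\mathcal W}\kappa(w)=\frac{b+1}{b-1},\qquad
\inf_{w\in\mathcal W}\rho_q(w)=N_q(b),\qquad
\sup_{w\in\mathcal W}\Gamma(P_w)=b^{\frac{b-1}{b+1}}.$$
*The first value is $\infty$ when $b=1$. A single sequence of strictly positive weightings approaches all of these values.*

In particular, the optimal spectral radius is $2\sqrt b/(b+1)$. Theorems 5.1 and 5.2 are proved in Appendix C. Combining Theorems 4.4 and 5.2 gives the following criterion.

**Corollary 5.3.** *The following are equivalent:*

1. *Some conjecturer guarantees exponential growth at some positive training error.*
2. *Some reversible conjecturer has bounded stationary measure and satisfies the strong isoperimetric inequality.*
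3. *The theorem graph contains a tree with branching number greater than $1$.*

### 5.3 Examples

**Large Balls Do Not Suffice.** Attach a complete binary tree of depth $n$ to the $n$th vertex of a ray. The balls of this graph grow exponentially. However, only one infinite simple path starts at each vertex, so every unit flow is carried by a single path and $b=1$. No conjecturer guarantees exponential growth.

**Expansion Is Not Needed.** On a Cayley graph, $b$ is the volume growth rate [Lyo95]. Thus all the conditions of Corollary 5.3 hold on lamplighter groups, where simple random walk fails the isoperimetric inequality.

**The 3-Regular Tree.** For simple random walk and $\epsilon\to0$, the bound of [CL26] gives rate $(18/17)^2\approx1.121$. Its spectral form [Jia26, Theorem 0] gives $9/8$. The exact rate is $2^{1/3}\approx1.260$, and no bounded reweighting improves it. The capacity is $2$.

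## 6 Conclusion and Limitations

One graph invariant determines the capacity, the best isoperimetric constant, and the best growth rate of a reversible conjecturer with bounded weights. Restricting to that class never rules out exponential growth, but it multiplies the optimal exponent by $(b-1)/(b+1)$.

Our results concern the filtered process of [CL26] with a conjecturer fixed in advance. They do not cover replay or conjecturers that inspect the current prover. The upper bounds concern worst-case provers along infinitely many iterations, and a particular learner may do better. Finally, our near-optimal conjecturers use global information about the graph. We do not claim that they can be computed efficiently from a neighbor oracle.

## A Proof of Theorem 4.3

### A.1 Preliminary Lemmas

The first lemma is the counting argument of [CL26], with Hölder's inequality in place of Cauchy–Schwarz.

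**Lemma A.1.** *For $q\in(1,\infty]$,*
$$k_t(C,\epsilon)\ge\big((1-\epsilon)^{t+1}/\|\mu_t\|_q\big)^{q'}.$$

*Proof.* In any $\epsilon$-run,
$$(1-\epsilon)^{t+1}\le\mathbb P[\mathcal S_t]\,D_t(K_t)\le\mu_t(K_t)\le|K_t|^{1/q'}\|\mu_t\|_q.\qquad\square$$

**Lemma A.2** (Collapse). *Suppose $S$ is finite and $\mu_n(S)\ge\sigma>0$. Put $J=\lfloor3d\epsilon^{-2}\log(1/\sigma)\rfloor+1$. Then for some $t$ with $n\le t<n+J$,*
$$k_t(C,\epsilon)\le d^{J+1}|S|+2d^3/\epsilon.$$

*Proof.* Use the perfect prover before iteration $n$. At each iteration $t=n,\dots,n+J-1$, define
$$W=\{x:D_t(x)>\epsilon/(2d)\},\qquad U=B(S,J)\cup B(W,1).$$
Since $|W|\le2d/\epsilon$, we have $|B(U,1)|\le d^{J+1}|S|+2d^3/\epsilon$.

*Case 1: $D_t(B(U,1))\ge1-\epsilon$.* Let $f_t$ equal $p$ on $B(U,1)$ and $p/2$ elsewhere, and use perfect provers afterward. This is an $\epsilon$-run with $K_t=B(U,1)$, which proves the lemma.

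*Case 2: $D_t(B(U,1))<1-\epsilon$.* Let $D'$ be the law of $X_{t+1}$ given $\mathcal S_t$. Steps have length at most one, so $D'(V\setminus U)>\epsilon$.

Give each vertex $y$ the cost $D_t(B(y,1))$. The costs sum to at most $d$. Each $y\notin U$ has cost at most $\epsilon/2$, because $B(y,1)$ avoids $W$.

Split the finite set $\operatorname{supp}(D')\setminus U$ greedily into blocks, closing a block as soon as its cost exceeds $\epsilon/2$. Every block has cost at most $\epsilon$, and there are at most $2d/\epsilon+1\le3d/\epsilon$ blocks. Hence some block $Z$ has
$$D'(Z)\ge\eta:=\epsilon^2/(3d).$$
Choose
$$f_t(x)=\min\{1,\tfrac p2\operatorname{dist}(x,Z)\}.$$
This prover satisfies the edge condition. Its knowledge set is $V\setminus B(Z,1)$, which has $D_t$-mass at least $1-\epsilon$. The filter removes exactly the proposals in $Z$, so $\mathbb P[\mathcal S_{t+1}\mid\mathcal S_t]\le1-\eta$.

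If Case 2 occurred in all $J$ iterations, then $\mathbb P[\mathcal S_{n+J}]\le e^{-\eta J}<\sigma$. But a path with $X_n\in S$ stays in $B(S,J)$ through time $n+J$, and every $Z$ avoids this set. Thus $\mathbb P[\mathcal S_{n+J}]\ge\sigma$, and Case 1 must occur. $\square$

### A.2 Proof of Theorem 4.3

For $1<q<\infty$, Lemma A.1 gives
$$\liminf_t\frac{\log k_t(C,\epsilon)}t\ge\liminf_t\frac{H_q(\mu_t)}t+q'\log(1-\epsilon).$$
Letting $\epsilon\downarrow0$ and then $q\downarrow1$ proves $\log\Gamma(C)\ge h(C)$.

For the converse, note that $0\le h(C)\le\log d$. Fix $\epsilon$, $a>h(C)$, and $\delta>0$. Since $\liminf_nH_{1+\delta}(\mu_n)/n<a$, infinitely many $n$ satisfy
$$\sum_x\mu_n(x)^{1+\delta}\ge2e^{-\delta an}.$$
For such $n$, let $S=\{x:\mu_n(x)\ge e^{-an}\}$, so that $|S|\le e^{an}$. The displayed sum is at most $\mu_n(S)+e^{-\delta an}$, and hence $\mu_n(S)\ge e^{-\delta an}$. Lemma A.2 now gives
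$$\liminf_t\frac{\log k_t(C,\epsilon)}t\le a+3d\epsilon^{-2}\delta a\log d.$$
Let $\delta\downarrow0$ and then $a\downarrow h(C)$. $\square$

## B Proof of Theorem 4.4

### B.1 Preliminary Lemmas

Let $F:V\times V\to[0,\infty)$ vanish on pairs at distance greater than one. Write
$$F^+(x)=\sum_yF(x,y),\qquad F^-(x)=\sum_yF(y,x).$$
We call $F$ an *amplifier of gain $\lambda>1$* if $F\not\equiv0$ and $F^+\ge\lambda F^-$. It is *bounded* if $F^+$ is bounded.

**Lemma B.1.** *If $F$ is an amplifier of gain $\lambda$, then $Q(x,y)=F(x,y)/F^+(x)$ is a Markov kernel on $\{F^+>0\}$. Every finitely supported distribution $\mu$ on this set satisfies $\mu Q^t\le A\lambda^{-t}F^+$ pointwise.*

*Proof.* If $F(x,y)>0$, then $F^+(y)\ge\lambda F^-(y)>0$, so the chain stays in the stated set. Choose $A$ with $\mu\le AF^+$, and iterate $F^+Q=F^-\le F^+/\lambda$. $\square$

**Lemma B.2.** *For every $1<\lambda<b$, there is a bounded amplifier of gain $\lambda$ that is positive on every oriented edge and zero on the diagonal.*

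*Proof.* Choose a subtree with root $o$ and a unit flow satisfying $\theta(x)\le A\lambda^{-|x|}$. Put $F_0(x,y)=\lambda^{|y|}\theta(y)$ when $y$ is a child of $x$, and zero otherwise. Then $F_0^+$ is bounded and
$$F_0^+-\lambda F_0^-=\lambda\mathbf 1_o.$$
For each oriented edge $e$ of $G$, choose a walk $x_0,\dots,x_l=o$ whose first step is $e$, and put
$$F_e=\lambda^{l-1}F_0+\sum_{i=0}^{l-1}\lambda^i\mathbf 1_{(x_i,x_{i+1})}.$$
Telescoping gives $F_e^+-\lambda F_e^-=\mathbf 1_{x_0}$. Thus $F_e$ is a bounded amplifier of gain $\lambda$ that is positive on $e$. Enumerate the oriented edges as $e_1,e_2,\dots$ and take $\sum_j2^{-j}F_{e_j}/\|F_{e_j}^+\|_\infty$. $\square$

### B.2 Extracting a Tree

We use Wilson's theorem [Wil96; LP16, Section 4.1] in the following form. Consider a Markov chain on a finite set in which a state $o$ is reachable from every state. Start with the tree $\{o\}$. For each state in turn, run an independent copy of the chain from it until it hits the current tree, and add the loop erasure of that path. *The law of the resulting rooted spanning tree does not depend on the order of the states.*

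**Lemma B.3** (Tree Extraction). *Let $\gamma>1$. Suppose some conjecturer, with any finitely supported initial distribution, satisfies*
$$\sum_t\mathbb P[\mu_t(X_t)>\gamma^{-t}]<\infty.$$
*Then $b\ge\gamma$.*

*Proof.* Fix $1<\lambda_0<\lambda<\gamma$. We construct a subtree with branching number at least $\lambda_0$.

**Removing memory.** By Borel–Cantelli, $\sup_t\gamma^t\mu_t(X_t)$ is almost surely finite. Choose $A$ so that the event $\mathcal E$ that this supremum is at most $A$ has positive probability. Then $\mathbb P[X_t=x,\mathcal E]\le A\gamma^{-t}$ for all $t$ and $x$. Define
$$F(x,y)=\sum_{t\ge0}\lambda^t\,\mathbb P[X_t=x,\ X_{t+1}=y,\ \mathcal E].$$
The function $F^+(x)=\sum_t\lambda^t\mathbb P[X_t=x,\mathcal E]$ is bounded, and $\lambda F^-(x)$ is the same sum without its first term. So $F$ is a bounded amplifier of gain $\lambda$. Lemma B.1 gives a Markov chain $(Y_t)$ with kernel $Q$, started at a vertex $o$, such that
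$$\mathbb P[Y_t=x]\le A\lambda^{-t}\quad\text{for all }t,x.\tag{B.1}$$

**Reversing time.** Fix $n\ge1$, and let $\tau$ be the first time $Y$ is at distance $n$ from $o$. By (B.1), $\mathbb E\tau<\infty$. Let $\nu$ be the law of $Y_\tau$, and put
$$g(x)=\mathbb E\,|\{t\le\tau:Y_t=x\}|,\qquad Q_n(x,y)=Q(x,y)\mathbf 1[\operatorname{dist}(o,x)<n].$$
The set $U=\{g>0\}$ is finite. For $y\in U\setminus\{o\}$ we have $g(y)=\sum_xg(x)Q_n(x,y)$, so
$$R(y,x)=g(x)Q_n(x,y)/g(y)$$
defines transition probabilities on $U$. Make $o$ absorbing. Reversing a possible path of $Y$ shows that $o$ is reachable under $R$ from every state.

Consider the segment of $Y$ from its last visit to $o$ before $\tau$ until time $\tau$. Take a path $o=x_0,\dots,x_l$ in $U$ that does not revisit $o$ and ends at distance $n$. The probability that the segment equals this path is
$$g(o)\prod_{i=1}^lQ_n(x_{i-1},x_i)=\nu(x_l)\prod_{i=1}^lR(x_i,x_{i-1}),$$
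where we used $g(x_l)=\nu(x_l)$. Hence the reversed segment is an $R$-chain started from $\nu$ and stopped at $o$.

**Bounding the overlap of branches.** Let $T_n$ be the tree on $U$ produced by Wilson's algorithm for $R$. It is a subtree of $G$. Let $\theta_n(x)$ be the $\nu$-mass of the descendants of $x$, including $x$.

Draw $z,z'\sim\nu$ independently of each other and of $T_n$, and let $v$ be their deepest common ancestor. Then
$$\mathbb E\sum_{|x|=k}\theta_n(x)^2=\mathbb P[|v|\ge k].$$
By Wilson's theorem, we may process $z$ and $z'$ first. By the previous step, we may generate these two vertices and their $R$-chains by reversing independent copies $Y$ and $Y'$.

The vertex $v$ is where the second chain first hits the loop erasure of the first. In particular, $v=Y'_{s'}$ for some $s'$. A loop erasure is a subsequence of the original path, so the first chain takes at least $|v|$ steps after some visit to $v$. Therefore $v=Y_s$ for some $s\ge|v|$. Independence and (B.1) give
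$$\mathbb P[|v|\ge k]\le\sum_{s\ge k}\sum_{s'\ge0}\mathbb P[Y_s=Y'_{s'}]
\le A\sum_{s\ge k}\sum_{s'\ge0}\lambda^{-\max(s,s')}\le A(k+1)\lambda^{-k}.$$
Multiply by $\lambda_0^k$ and sum over $k$. It follows that there is a constant $M$, independent of $n$, such that some realization of $T_n$ satisfies
$$\sum_{x\in T_n}\lambda_0^{|x|}\theta_n(x)^2\le M.\tag{B.2}$$

**Taking a limit.** Fix such a realization for each $n$. Its first $k$ generations lie in the finite set $B(o,k)$. By a diagonal argument, there is a subsequence along which, for every $k$, the first $k$ generations stabilize and the values of $\theta_n$ on them converge. Let $T$ and $\theta$ be the limits.

The measure $\nu$ is carried by vertices of depth at least $n$, so $\theta_n$ obeys the flow equation at all depths below $n$. Hence $\theta$ is a unit flow on the subtree $T$, which must be infinite. By Fatou's lemma, $\theta$ satisfies (B.2).

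Let $(\xi_k)$ be the random ray from $o$ that passes through each $x\in T$ with probability $\theta(x)$. Then $\mathbb E\sum_k\lambda_0^k\theta(\xi_k)\le M$. With probability at least $1/2$, every term of this sum is at most $2M$. Conditioned on that event, the probabilities of passing through each vertex form a unit flow bounded by $4M\lambda_0^{-|x|}$. Thus $\operatorname{br}(T)\ge\lambda_0$. $\square$

**Corollary B.4.** *If an amplifier of gain $\Lambda$ has $\|F^+\|_u<\infty$ for some $u\in(1,\infty]$, then $b\ge\Lambda^{u'}$.*

*Proof.* Lemma B.1 gives a chain with $\|\mu_t\|_u\le A\Lambda^{-t}$. Let $1<\gamma<\Lambda^{u'}$. If $u<\infty$, Markov's inequality gives
$$\mathbb P[\mu_t(X_t)>\gamma^{-t}]\le\gamma^{(u-1)t}\|\mu_t\|_u^u,$$
which is summable. If $u=\infty$, the probability vanishes for large $t$. In either case, Lemma B.3 gives $b\ge\gamma$. $\square$

### B.3 Proof of Theorem 4.4

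For (a), apply Lemma B.1 to the amplifier from Lemma B.2. This gives a kernel on all of $V$ with $\|\mu_t\|_\infty\le A\lambda^{-t}$. Now use Lemma A.1 with $q=\infty$.

For (b), fix $\gamma>b$ and let $S_n=\{x:\mu_n(x)>\gamma^{-n}\}$, so that $|S_n|\le\gamma^n$. By Lemma B.3, $\sum_n\mu_n(S_n)=\infty$. Hence $\mu_n(S_n)\ge n^{-2}$ for infinitely many $n$.

For these $n$, apply Lemma A.2 with $\epsilon=(2n)^{-1/3}$, which gives $J=O(n^{2/3}\log n)$. When $n$ is large, we obtain $t\in[n,2n]$ with
$$k_t(C,t^{-1/3})\le k_t(C,\epsilon)\le\gamma^ne^{o(n)}.$$
The first inequality holds because $k_t$ is nonincreasing in the error. Letting $\gamma\downarrow b$ proves (b).

The same monotonicity shows that (b) implies $\Gamma(C)\le b$. Part (a) gives $\sup_C\Gamma(C)\ge b$ when $b>1$. When $b=1$, this holds because knowledge sets are nonempty. $\square$

## C Proofs of Theorems 5.1 and 5.2

### C.1 Preliminary Lemmas

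For $w\in\mathcal W$, reversibility gives $\mu_t/\pi=P_w^t(D_0/\pi)$. Therefore
$$\|\mu_t\|_q\le(\sup\pi)^{1/q'}\|\mu_t/\pi\|_{\ell^q(\pi)}\le A\rho_q(w)^t.\tag{C.1}$$

We also use the max-flow min-cut duality for edge expansion [LP16, Theorem 6.1]: *if $\kappa=\kappa(w)<\infty$, there is an antisymmetric function $\vartheta$ on oriented edges with $|\vartheta|\le w$ and $\sum_y\vartheta(x,y)=\pi(x)/\kappa$ for every $x$.*

The case $q=2$ of the next lemma is the classical Cheeger bound $\rho_2\le\sqrt{1-\kappa^{-2}}$.

**Lemma C.1.** *Let $w\in\mathcal W$ have $\kappa=\kappa(w)<\infty$, and put $\lambda=(\kappa+1)/(\kappa-1)$. Then $b\ge\lambda$, and $\rho_q(w)\le N_q(\lambda)$ for $1<q<\infty$.*

*Proof.* Put $F=(w+\vartheta)/2$. Then $F\ge0$, $w(x,y)=F(x,y)+F(y,x)$, and
$$F^+=\frac{\lambda}{\lambda+1}\pi,\qquad F^-=\frac1{\lambda+1}\pi.$$
Thus $F$ is a bounded amplifier of gain $\lambda$, and Corollary B.4 gives $b\ge\lambda$.

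For nonnegative functions $\varphi$ and $\chi$, Hölder's inequality with respect to $F$ gives
$$\begin{aligned}
\sum_{x,y}w(x,y)\varphi(x)\chi(y)
&=\sum_{x,y}F(x,y)\varphi(x)\chi(y)+\sum_{x,y}F(x,y)\varphi(y)\chi(x)\\
&\le\frac{\lambda^{1/q}+\lambda^{1/q'}}{\lambda+1}\,\|\varphi\|_{\ell^q(\pi)}\|\chi\|_{\ell^{q'}(\pi)}.
\end{aligned}$$
The left side is $\langle P_w\varphi,\chi\rangle_\pi$, so the norm bound follows by duality. $\square$

**Lemma C.2.** *Let $\lambda>1$, $1<q\le2$, and $r=N_q(\lambda)$. There is $\alpha\in[0,1)$ such that, for all $z>0$,*
$$(z-r)_+\ge\lambda^{1-\alpha/q}\,z^\alpha\,(r-1/z)_+.$$

*Proof.* The right side vanishes unless $z>1/r$, so assume $z>1/r$. If $q=2$, take $\alpha=0$. The claim then reads $z+\lambda/z\ge2\sqrt\lambda$.

Suppose $q<2$. Put $\zeta=\log(1/r)>0$, and for $u>\zeta$ define
$$\psi(u)=\log\frac{e^u-r}{r-e^{-u}}=u+\log\sinh\frac{u+\zeta}2-\log\sinh\frac{u-\zeta}2.$$
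Since $\coth$ is decreasing, $\psi'<1$. Moreover,
$$\psi''(u)=\frac14\Big(\frac1{\sinh^2\frac{u-\zeta}2}-\frac1{\sinh^2\frac{u+\zeta}2}\Big)>0.$$

Both $u_0=(\log\lambda)/q$ and $u_1=(\log\lambda)/q'$ solve $e^u-r=\lambda(r-e^{-u})$. The left side is positive at both points, so both exceed $\zeta$. Hence $\psi(u_0)=\psi(u_1)=\log\lambda$.

Since $u_1<u_0$, strict convexity gives $\alpha:=\psi'(u_0)\in(0,1)$. The tangent line at $u_0$ yields
$$\psi(u)\ge(1-\alpha/q)\log\lambda+\alpha u.$$
Exponentiate and set $u=\log z$. $\square$

**Lemma C.3.** *For every $w\in\mathcal W$ and $1<q\le2$,*
$$\limsup_t\|\mu_t\|_q^{1/t}\ge N_q(b).$$

*Proof.* Suppose not. Choose $\lambda>b$ such that the left side is less than $r=N_q(\lambda)$. The function
$$m=\sum_{t\ge0}r^{-t}\mu_t$$
has $\|m\|_q<\infty$, and it is positive everywhere by irreducibility. Put $g=m/\pi$. Reversibility gives
$$P_wg=\frac{mP_w}{\pi}=\frac{r(m-D_0)}{\pi}\le rg,\tag{C.2}$$
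with strict inequality on the support of $D_0$.

Take $\alpha$ from Lemma C.2, put $\Lambda=\lambda^{1-\alpha/q}>1$, and define
$$F(x,y)=w(x,y)\,g(x)^\alpha\Big(r-\frac{g(y)}{g(x)}\Big)_+.$$
Fix $x$ and write $z_y=g(y)/g(x)$. By (C.2), $\sum_yw(x,y)(r-z_y)\ge0$. This sum is positive when $D_0(x)>0$, so $F\not\equiv0$. Comparing its positive and negative parts, and then applying Lemma C.2, we obtain
$$F^+(x)\ge g(x)^\alpha\sum_yw(x,y)(z_y-r)_+
\ge\Lambda\sum_yw(x,y)g(y)^\alpha(r-1/z_y)_+=\Lambda F^-(x).$$
Thus $F$ is an amplifier of gain $\Lambda$.

We also have $F^+\le\pi g^\alpha=\pi^{1-\alpha}m^\alpha$. Since $\pi$ is bounded, $\|F^+\|_u<\infty$ for $u=q/\alpha$, where $u=\infty$ if $\alpha=0$. Corollary B.4 gives
$$b\ge\Lambda^{1/(1-\alpha/q)}=\lambda,$$
a contradiction. $\square$

### C.2 Main Theorems

*Proof of Theorem 5.1.* Lemma C.1 and (C.1) give $\|\mu_t\|_q\le AN_q(\lambda)^t$. Lemma A.1 then gives the bound on $k_t$. Let $\epsilon\downarrow0$ and then $q\downarrow1$. By (5.1) and the identity $(\lambda-1)/(\lambda+1)=1/\kappa$, we get $\Gamma(P_w)\ge\lambda^{1/\kappa}$.

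In the other direction, Theorem 4.3, Lemma C.3, and (5.1) show that every $w\in\mathcal W$ satisfies
$$\log\Gamma(P_w)\le\lim_{q\downarrow1}\big(-q'\log N_q(b)\big)=\frac{b-1}{b+1}\log b.\tag{C.3}$$
On the regular tree of degree $\Delta\ge3$, we have $b=\Delta-1$, and simple random walk has $\kappa=\Delta/(\Delta-2)$. Hence $\lambda=b$, and the two bounds agree. $\square$

*Proof of Theorem 5.2.* We first show that no $w\in\mathcal W$ beats the stated values. Lemma C.1 gives $\kappa(w)\ge(b+1)/(b-1)$. Lemma C.3 and (C.1) give $\rho_q(w)\ge N_q(b)$ for $q\le2$. This extends to $q>2$, because $\rho_q(w)=\rho_{q'}(w)$ by reversibility and $N_q=N_{q'}$. The bound on $\Gamma(P_w)$ is (C.3).

If $b=1$, unit weights attain all three values, since $\rho_q\le1$ and $\Gamma\ge1$ always hold.

Suppose $b>1$. For $1<\lambda<b$, take $F$ from Lemma B.2 and set $w(x,y)=F(x,y)+F(y,x)$. These weights are strictly positive, and $\pi=F^++F^-$ is bounded. For every finite $S$,
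$$w(\partial S)\ge\sum_{x\in S}\big(F^+(x)-F^-(x)\big)\ge\frac{\lambda-1}{\lambda+1}\pi(S).$$
Hence $\kappa(w)\le(\lambda+1)/(\lambda-1)$. Lemma C.1 and Theorem 5.1 now give
$$\rho_q(w)\le N_q(\lambda)\quad\text{for all }1<q<\infty,\qquad \Gamma(P_w)\ge\lambda^{\frac{\lambda-1}{\lambda+1}}.$$
Letting $\lambda\uparrow b$ completes the proof. $\square$
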